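\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Optimal Server Sleeping with MMPP Arrivals: Counterexamples to Monotonicity and Short Proofs for Two Infinite-Buffer Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiang, Krishnamachari, Zhou and Niu state that the optimal sleeping policy for a group of servers fed by a Markov-modulated Poisson process (MMPP) is monotone in the queue length. We show that this statement is false, so it has no proof at full strength. For every finite buffer of size at least two, every number of servers and every irreducible MMPP with nonzero traffic, it fails for suitable energy costs. With an infinite buffer it still fails, for one server and an MMPP with many phases. We then give short proofs that a monotone hysteretic optimal policy exists in two infinite-buffer cases: any number of servers with Poisson arrivals, and one server with a two-phase MMPP whose phase is observed. The second case includes the interrupted Poisson process. Both proofs apply an elementary minimum principle to the Bellman equation.
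\end{abstract}

\section{Introduction}
Letting servers sleep saves \emph{energy} at the price of \emph{delay}, and waking them has a cost of its own. A controller that balances these costs is easy to implement if it only has to compare the queue length with thresholds. This requires \emph{monotonicity}: with everything else fixed, a longer queue must never call for fewer active servers.

Bursty traffic makes monotonicity doubtful. Suppose that a burst is expected. A moderate backlog may be best cleared at once, after which the server sleeps until the burst. A larger backlog may be best started a little later, so that its service runs into the burst and one start-up is saved. This letter makes that effect rigorous and identifies two settings in which monotonicity survives.

\subsection{Related Work and Main Contributions}
Threshold rules for one removable server with Poisson arrivals go back to Heyman \cite{hey} and Bell \cite{bell}. For several service rates with switching costs, monotone hysteretic policies are obtained under conditions on the costs by Lu and Serfozo \cite{lu}, Hipp and Holzbaur \cite{hipp}, and Kitaev and Serfozo \cite{kit}. Kumar \emph{et al.} \cite{kum} prove monotonicity in the queue length for MMPP arrivals, with an infinite buffer and no switching cost. Sayedana and Mahajan \cite{say} give counterexamples to such monotonicity in a different model, with energy harvesting. Leng \emph{et al.} \cite{leng} conjecture it for one sleeping server fed by an interrupted Poisson process (IPP). The closest work is that of Jiang \emph{et al.} \cite[Theorem 1]{jiang}, who assert it for every MMPP and every number of servers.

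We cannot offer a simpler proof of that theorem as stated, because Theorems \ref{th:fin} and \ref{th:inf} below disprove it. The first exploits the familiar fact that jobs lost at a full buffer cost nothing. The second shows that removing the buffer limit does not repair the statement.

Our positive result, Theorem \ref{th:pos}, is therefore narrower, and it assumes an infinite buffer. Its Poisson case is a statement of the kind found in \cite{lu,hipp,kit}, and there we claim only the direct proof. Its single-server, two-phase case gives the observed-phase, infinite-buffer version of the IPP conjecture. The partially observed problem of \cite{leng} is not treated. The minimum principle that we use is standard. So are bounding value differences by the switching cost and comparing an activation with its postponement; see, e.g., Feinberg and Zhang \cite{fei}. Apart from the basic theory of discounted dynamic programming, no earlier result is used.

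\section{System Model and Problem Formulation}
We use the model of \cite{jiang}, allowing also $B=\infty$. The state $(S,Q,W)$ consists of the observed arrival phase $S\in\{1,\dots,N\}$, the queue length $Q\le B$, and the number $W\in\{0,\dots,M\}$ of active servers. Write $x=(S,Q)$. In each slot, of length $\Delta$, the controller picks the new number $a$ of active servers and pays
\[
K(a-W)^+ +\omega Q+ca .
\]
Here $K$ and $c$ are the energies $E_{\rm sw}$ and $E_{\rm on}$ of \cite{jiang}. Then at most one event occurs:
\begin{itemize}
\item an arrival, with probability $\lambda_S\Delta$ (the job is lost if $Q=B$);
\item a departure, with probability $am$ if $Q>0$, where $m=\mu\Delta$;
\item a jump to phase $\bar S\ne S$, with probability $\sigma_{S\bar S}\Delta$.
\end{itemize}
The slot is short enough for these probabilities to sum to at most one. The expected total cost with discount factor $r$ is minimized. We assume $0<r<1$ and $K,c,\omega,\mu>0$.

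Let $T_a\varphi(x)$ be the expectation of $\varphi$ one slot after $x$ under action $a$. Put $\nabla\varphi(S,Q)=\varphi(S,Q)-\varphi(S,Q-1)$ for $Q\ge1$ and $\nabla\varphi(S,0)=0$, so that $T_a=T_0-am\nabla$. The optimal cost $V_W(x)$ satisfies the Bellman equation
\begin{equation}\label{bell}
V_W=\min_{0\le a\le M}\{K(a-W)^++w_a\},\qquad w_a=\omega Q+ca+rT_aV_a .
\end{equation}
An action is called optimal if it attains the minimum. A stationary policy $f$ is optimal from all states exactly when all its actions are optimal \cite{put}. It is \emph{hysteretic} if $f(x,f(x,W))=f(x,W)$, and \emph{monotone} if $f(S,Q,W)$ is nondecreasing in $Q$ for all $S$ and $W$.

\section{Optimal Policy Structure}
Theorem 1 of \cite{jiang} asserts that the optimal policy is always monotone. To examine this, define the marginal cost of a job and the marginal value of a server by
\[
g_a=\nabla V_a,\qquad D_a=V_{a-1}-V_a ,
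\]
and introduce the constants
\[
R=\frac{\omega}{1-r},\qquad \gamma=\frac{c}{rm},\qquad \theta=\frac{1-r}{rm},\qquad \Gamma=\gamma+\theta K .
\]
Thus $R$ is the cost of holding a job forever, and $\gamma$ is the marginal job cost at which one slot of service pays for its energy. We have
\begin{equation}\label{bounds}
0\le D_a\le K,\qquad 0\le g_a\le R,\qquad g_{a-1}-g_a=\nabla D_a .
\end{equation}
The first bound is read off \eqref{bell}. For the second, run two queues that differ by one job with common events and common actions, chosen optimally for either one. Their difference is one until they merge, and zero afterwards.

Subtracting the expressions for $w_{a-1}$ and $w_a$ gives
\begin{equation}\label{d}
d_a\triangleq w_{a-1}-w_a=rT_aD_a+rm(g_{a-1}-\gamma)=rT_{a-1}D_a+rm(g_a-\gamma).
\end{equation}
When $M=1$, \eqref{bell} also gives
\begin{equation}\label{clip}
D_1=\min\{K,\max\{0,d_1\}\}.
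\end{equation}
Two short lemmas are proved in the Appendix. Lemma \ref{lm:min} is the minimum principle, and Lemma \ref{lm:loc} lists what an optimal action implies about $g$ and $D$.

\subsection{Failure of Monotonicity}

\begin{theorem}\label{th:fin}
Let $2\le B<\infty$. Fix any $M\ge1$, $\mu$, $\omega$, $r$ and any irreducible MMPP with some $\lambda_S>0$. There are $c,K>0$ and a phase $S$ such that every optimal policy has
\[
f(S,1,0)\ge1,\qquad f(S,2,0)=0 .
\]
\end{theorem}
\begin{IEEEproof}
Let $J(x)$ be the cost of sleeping forever, and let $A_t$ count the arrivals, accepted or lost, in the first $t$ slots. After these slots the queue length is $\min\{B,Q+A_t\}$, so
\[
\nabla J(S,Q)=\omega\sum_{t\ge0}r^t\,{\Pr}_S\{A_t\le B-Q\},\qquad 1\le Q\le B .
\]
This is strictly decreasing in $Q$. Put $\gamma^*=\max_S\nabla J(S,1)$.

For the boundary parameters $(c,K)=(rm\gamma^*,0)$, the functions $V_W=J$ solve \eqref{bell}, since they give $w_a-w_0=arm(\gamma^*-\nabla J)\ge0$. The inequality is strict when $a\ge1$ and $Q\ne1$. The state space is finite and $V$ is continuous in $(c,K)$, so the strict inequalities persist nearby. Choose nearby $c,K>0$ with $c+K<rm\gamma^*$. Then $0$ is the only optimal action whenever $Q\ne1$.

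If $0$ were also optimal at every state $(S,1,0)$, sleeping forever would be optimal from $W=0$. But at $Q=1$, in a phase attaining $\gamma^*$, first running one server for one slot changes the cost by $c+K-rm\gamma^*<0$. Hence $0$ is not optimal at some state $(S,1,0)$.
\end{IEEEproof}

Section \ref{sec:num} gives an instance that can be checked by hand. The next counterexample does not depend on lost jobs.

\begin{theorem}\label{th:inf}
There are an instance with $M=1$ and an irreducible MMPP, a phase $S$, and queue lengths $Q_1<Q_2$ with the following property. For $B=\infty$ and for all sufficiently large finite $B$, every optimal policy has
\[
f(S,Q_1,0)=1,\qquad f(S,Q_2,0)=0 .
\]
\end{theorem}
\begin{IEEEproof}
Start with $B=\infty$. Fix $\Delta\le1/4$ and $\mu=1$, and let $N=4n+1$ with $n$ large. Each phase $S<N$ has no arrivals and jumps to $S+1$ at rate $1$. Phase $N$ has $\lambda_N=2$ and is absorbing for now. Set
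\[
\omega=\Delta,\qquad c=4n\Delta,\qquad K=3.5n^2,\qquad r=1-\Delta/n^2 ,
\]
so that $R=n^2$ and $\Gamma=O(n)$.

\textbf{The last phase:} In phase $N$, $2^{-Q(t)}$ is a supermartingale under every policy. A nonempty queue therefore never empties with probability at least $1/2$. On that event the two queues compared after \eqref{bounds} never merge. Letting the shorter queue copy the optimal actions of the longer one, we get $g_1(N,Q)\ge R/2\ge\Gamma$ for $Q\ge1$.

By \eqref{d}, $d_1\ge rT_0D_1+(1-r)K$ at these states. Now \eqref{clip} and Lemma \ref{lm:min}, applied to phase $N$ alone, give $D_1(N,Q)=K$ for $Q\ge1$. For $\delta=K-D_1(N,0)$, \eqref{d} and \eqref{clip} give $\delta\le c+(1-r)K+(1-2\Delta)\delta$, whence $\delta\le3n$. Thus $\Phi(Q,W)=V_W(N,Q)-V_1(N,0)$ satisfies
\begin{equation}\label{term}
\tfrac12n^2Q+(K-3n)(1-W)\le\Phi(Q,W)\le n^2Q+K(1-W).
\end{equation}

\textbf{Scaling:} Start from $(1,qn,0)$ with $q\in\{2,3\}$, and let $\tau$ be the number of slots until phase $N$ is entered. The law of $\tau$ does not depend on the policy. Hence an optimal policy minimizes
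\[
C=n^{-2}\,\mathbb E\big[\text{discounted cost before }\tau+r^\tau\Phi(Q(\tau),W(\tau))\big].
\]
Measure time in units of $n/\Delta$ slots, work in units of $n$ jobs, and cost in units of $n^2$. Then service has mean speed $1$, and phase $N$ begins at mean time $4$. Holding costs $1$ per unit of work and time, activity costs $4$ per unit of time, and a start-up costs $3.5$. Put $C_q=3.5+4q+q^2/2$.

\textbf{Upper bounds:} For $q=2$, activate at once and sleep when the queue empties. For $q=3$, activate in phase $\lceil3n/4\rceil$ and stay active. During service, each event is a departure or a phase jump with equal probability. Jobs remain at $\tau$ only if at least $13n/4$ jumps occur before $3n$ departures, which has exponentially small probability. So $\mathbb E\,Q(\tau)\to0$.

Drop the discounting and use \eqref{term}. Beyond $C_q+o(1)$, the first policy pays at most $3.5$ through $\Phi$. The second pays $9/4$ for waiting and $1$ for idling. The optimal values therefore satisfy
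\begin{equation}\label{up}
C\le C_2+3.5+o(1)\quad(q=2),\qquad C\le C_3+3.25+o(1)\quad(q=3).
\end{equation}

\textbf{Lower bound:} Take an optimal policy $f$ that breaks ties toward sleeping at $Q=2n$ and toward activation at $Q=3n$. Let $S_q$ be the first phase with $f(S_q,qn,0)=1$, or $N$ if there is none. Consider any subsequence along which $S_q/n\to u$.

Phase durations and service requirements are geometric with mean $1/\Delta$ slots. By the law of large numbers, the following hold up to $o(1)$ errors, with probability tending to one:
\begin{itemize}
\item phase $S_q$ begins at time $u$, phase $N$ begins at time $4$, and $r^\tau=1$;
\item the first $k$ departures require service time $k/n$, uniformly in $k\le qn$.
\end{itemize}
Moreover, \eqref{term} and \eqref{up} give $\mathbb E[r^\tau Q(\tau)]=O(1)$. So, with probability tending to one, all but $o(n)$ jobs leave before $\tau$.

It follows that $u+q\le4$. Up to $o(1)$, such a path pays $3.5$ for the first start-up, at least $qu+q^2/2$ for holding, and at least $4q$ for activity. If the server stays active until $\tau$, its activity cost is $4(4-u)$. Otherwise a further $3.5$ is paid, through a second start-up or through $\Phi$. Since all costs are nonnegative,
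\begin{equation}\label{low}
\liminf C\ge C_q+qu+\min\{3.5,\ 4(4-u-q)\}.
\end{equation}

\textbf{Comparison:} For $q=2$, \eqref{up} and \eqref{low} give $\min\{3.5+2u,\,8-2u\}\le3.5$ with $u\le2$, so $u=0$. For $q=3$ they give $\min\{3.5+3u,\,4-u\}\le3.25$, so $u\ge3/4$. Hence $S_2<S_3$ for large $n$, and
\[
f(S_2,2n,0)=1,\qquad f(S_2,3n,0)=0 .
\]
By the tie-breaking rule, both actions are strictly optimal.

Finally fix such an $n$, add a jump from phase $N$ to phase $1$ at rate $\varepsilon$, and impose a buffer $B$. Under common actions, the new and old systems agree until the first such jump or the first lost job. From a fixed state, the cost in slot $t$ is $O(1+t)$ under every policy. The values therefore converge as $\varepsilon\to0$ and $B\to\infty$. Both strict preferences thus persist for some $\varepsilon>0$ and all large $B\le\infty$.
\end{IEEEproof}

\subsection{Two Cases in Which Monotonicity Holds}

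\begin{theorem}\label{th:pos}
Let $B=\infty$, and suppose that either (i) $N=1$ and $M$ is arbitrary, or (ii) $N\le2$ and $M=1$. Then every $D_a$ is nondecreasing in $Q$, and some optimal policy is monotone and hysteretic.
\end{theorem}
\begin{IEEEproof}
\textbf{Reduction to $D_a$:} Define $b=f(x,W)$ as follows. If $W<M$ and $D_{W+1}(x)=K$, take the largest $b$ with $D_a(x)=K$ for all $W<a\le b$. Otherwise take the smallest $b\le W$ with $D_a(x)=0$ for all $b<a\le W$.

In both cases $D_b(x)>0$ unless $b=0$, and $D_{b+1}(x)<K$ unless $b=M$. Thus $f(x,b)=b$, and Lemma \ref{lm:loc}(a),(c) show that $b$ is optimal at $(x,b)$. Consequently
\[
V_W(x)=K(b-W)^++V_b(x)=K(b-W)^++w_b(x).
\]
So $f$ is optimal and hysteretic. Raising the numbers $D_a(x)$ within $[0,K]$ cannot lower $b$. It remains to show that each $D_a$ is nondecreasing in $Q$.

Both cases start from the bound
\begin{equation}\label{g0}
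g_0\ge\min\{\Gamma,R\}\qquad\text{for }Q\ge1 .
\end{equation}
Indeed, by Lemma \ref{lm:loc}, each such state has $g_0\ge\Gamma$ or $g_0\ge(1-r)R+rT_0g_0$, and Lemma \ref{lm:min} applies.

\textbf{Case (i):} Instead of convexity of $V_a$, we prove monotonicity of the truncated marginal cost $\hat g_a=\min\{g_a,\Gamma\}$. By \eqref{bounds} and \eqref{g0}, $\hat g_0$ is nondecreasing. Assume that $\hat g_{a-1}$ and $D_1,\dots,D_{a-1}$ are nondecreasing. We show the same for $D_a$ and then for $\hat g_a$.

Suppose that $q$ is the first point with $y\triangleq D_a(q)>D_a(q+1)$. Then $y>0$, $\nabla D_a(q)\ge0$ and $T_aD_a(q)\le y$. We claim that
\begin{equation}\label{src}
g_{a-1}(Q)\ge\gamma+\theta y\qquad\text{for all }Q\ge q .
\end{equation}
Since $\hat g_{a-1}$ is nondecreasing and $\gamma+\theta y\le\Gamma$, it suffices to check $Q=q$. Let $b$ be optimal at $(q,a)$. Lemma \ref{lm:loc}(c) excludes $b<a$. If $b>a$, then $g_{a-1}(q)\ge g_a(q)\ge\Gamma$ by \eqref{bounds} and Lemma \ref{lm:loc}(a). If $b=a$, then $y\le d_a(q)\le ry+rm(g_{a-1}(q)-\gamma)$ by \eqref{d}. This proves \eqref{src}.

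Now let $Q>q$, and let $b$ be optimal at $(Q,a-1)$.
\begin{itemize}
\item If $b<a-1$, then $g_b(Q)\ge g_{a-1}(Q)>\gamma$ by the induction hypothesis, \eqref{bounds} and \eqref{src}. Lemma \ref{lm:loc}(c) rules this out.
\item If $b>a-1$, then $D_a(Q)=K\ge y$ by Lemma \ref{lm:loc}(a).
\item If $b=a-1$, then $D_a(Q)\ge d_a(Q)\ge(1-r)y+rT_aD_a(Q)$ by \eqref{d} and \eqref{src}.
\end{itemize}
Lemma \ref{lm:min} gives $D_a(q+1)\ge y$, a contradiction. So $D_a$ is nondecreasing.

Next fix any $q\ge0$. If $D_a(q+1)=0$, then $g_a=g_{a-1}$ on $\{0,\dots,q+1\}$, and so $\hat g_a(q+1)\ge\hat g_a(q)$. Otherwise $D_a(Q)>0$ for all $Q>q$. By Lemma \ref{lm:loc}, each such $Q$ has $g_a\ge\Gamma$ or $g_a\ge(1-r)R+rT_ag_a$. Lemma \ref{lm:min} with $y=\hat g_a(q)\le\min\{\Gamma,R\}$ again gives $\hat g_a(q+1)\ge\hat g_a(q)$. The induction is complete.

\textbf{Case (ii):} If $R\le\gamma$, then \eqref{bounds}--\eqref{clip} give $\sup D_1\le r\sup D_1$, so $D_1=0$. Let $R>\gamma$. For $Q\ge1$ we then have $g_0>\gamma$ by \eqref{g0}, and hence $V_1=w_1$ by Lemma \ref{lm:loc}(c). Define
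\[
p(S,Q)=g_1(S,Q)\quad(Q\ge1),\qquad p(S,0)=\frac{w_1(S,0)-V_1(S,0)}{rm}.
\]
Since $d_1\ge-c$, we have $p(S,0)\le\gamma$, and so $p\le R$ everywhere. Taking differences in \eqref{bell} gives
\begin{equation}\label{p}
p=(1-r)R+rT_1p\qquad\text{for }Q\ge1 ;
\end{equation}
the value $p(S,0)$ was chosen to make this true at $Q=1$.

Let $e=\nabla p$. By \eqref{p} and Lemma \ref{lm:min}, $\min_Sp(S,Q)$ is nondecreasing in $Q$. So for each $Q\ge1$, some phase has $e(S,Q)\ge0$, namely one that minimizes $p(\cdot,Q-1)$.

Suppose that $e(S,Q)<0$ with $Q\ge2$. Then the other phase $\bar S$ has $e(\bar S,Q)\ge0$. Run the chain $T_1$ from $(S,Q)$ until the time $\tau$ at which it hits $(S,Q-1)$ or $(\bar S,Q)$. There are only two phases and one event per slot, so the queue length is at least $Q$ before $\tau$. There \eqref{p} gives $e=rT_1e$. As $e$ is bounded,
\[
e(S,Q)=\mathbb E\big[r^\tau e(x(\tau));\ \tau<\infty\big]=\alpha\,e(S,Q-1)+\beta\,e(\bar S,Q)
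\]
with $\alpha,\beta\ge0$. Hence $e(S,Q-1)<0$. Repeating this step shows that $e(S,j)<0$ for $1\le j\le Q$, and therefore
\[
g_1(S,Q)<p(S,0)\le\gamma<g_0(S,Q).
\]
By \eqref{bounds}, this means $\nabla D_1(S,Q)>0$.

Since also $\nabla g_1(S,1)=g_1(S,1)\ge0$, we have shown that $\nabla g_1\ge0$ wherever $\nabla D_1<0$. The truncation in \eqref{clip} is nondecreasing and $1$-Lipschitz, so at any such state
\[
\nabla D_1\ge\nabla d_1=rT_0\nabla D_1+rm\nabla g_1\ge rT_0\nabla D_1 .
\]
Lemma \ref{lm:min} with $y=0$ gives $\nabla D_1\ge0$ everywhere.
\end{IEEEproof}

The induction in \cite{jiang} does not yield even Theorem \ref{th:pos}. Its hypothesis (iii) would imply, in the infinite-horizon limit, that
\begin{equation}\label{bad}
g_0(S,Q)\le g_M(S,Q+1)\qquad(Q\ge1).
\end{equation}
Take $B=\infty$, $N=M=1$ and $\gamma<R<\Gamma$. For $Q\ge1$, \eqref{bounds} and \eqref{g0} give $g_0(Q)=R$. On the other hand, \eqref{p} gives $R-g_1(Q)=\mathbb E[r^\tau](R-p(0))>0$, where $\tau$ is the time at which an active server empties the queue. Thus \eqref{bad} fails at every $Q\ge1$.

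\section{Numerical Results}\label{sec:num}
The following instance refutes \cite[Theorem 1]{jiang} by exact arithmetic alone. Take
\[
N=M=1,\quad B=2,\quad \lambda\Delta=\mu\Delta=\tfrac12,\quad r=\tfrac23,\quad \omega=15,\quad c=9,\quad K=1 .
\]
The table lists candidate values $V_0,V_1$ and the resulting $w_0,w_1$.
\[
\begin{array}{c|cc|l|l}
Q&V_0&V_1&\multicolumn{1}{c|}{w_0}&\multicolumn{1}{c}{w_1}\\ \hline
0&33&33&(33+66)/3=33&9+(33+65)/3=41\tfrac23\\
1&66&65&15+(66+90)/3=67&24+(33+90)/3=65\\
2&90&90&30+(90+90)/3=90&39+(65+90)/3=90\tfrac23
\end{array}
\]
Every row has $V_0=\min\{w_0,1+w_1\}$ and $V_1=\min\{w_0,w_1\}$, so this is the unique solution of \eqref{bell}. There are no ties. For either value of $W$, the optimal actions at $Q=0,1,2$ are $0,1,0$.

\section{Conclusions}
Optimal sleeping under MMPP arrivals need not be monotone in the queue length, whether the buffer is finite or infinite. With an infinite buffer, a monotone hysteretic optimal policy does exist for any number of servers with Poisson arrivals, and for one server with two observed phases. Two infinite-buffer questions are not decided here: whether monotonicity holds for several servers with two phases, and how few phases suffice to break it for one server.

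\appendix
Both lemmas assume $B=\infty$, with $M$ and $N$ arbitrary.

\begin{lemma}[Minimum principle]\label{lm:min}
Let $\varphi$ be bounded, and fix an action $a$, a level $q\ge0$ and a real $y$. Suppose that every state $x$ with $Q>q$ satisfies
\[
\varphi(x)\ge y\qquad\text{or}\qquad\varphi(x)\ge(1-r)y+rT_a\varphi(x).
\]
If $a\ge1$, suppose also that $\varphi(S,q)\ge y$ for all $S$. Then $\varphi\ge y$ whenever $Q>q$.
\end{lemma}
\begin{IEEEproof}
Suppose that $z=\inf_{Q>q}\varphi<y$. The queue falls by at most one job per slot, and it cannot fall if $a=0$. Hence $T_a\varphi\ge z$ for $Q>q$. Either alternative then gives $\varphi\ge(1-r)y+rz$ on this set. This constant exceeds $z$, a contradiction.
\end{IEEEproof}

\begin{lemma}[Consequences of optimality]\label{lm:loc}
Let $b$ be an optimal action at $(x,W)$.
\begin{enumerate}
\item[(a)] If $b>W$, then $D_{W+1}(x)=K$ and $g_W(x)\ge\Gamma$.
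\item[(b)] If $b=W$ and $Q\ge1$, then $g_W(x)\ge(1-r)R+rT_Wg_W(x)$.
\item[(c)] If $b<W$, then $D_W(x)=0$ and $g_b(x)\le\gamma$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We use $V_a\le w_a$ and \eqref{bounds} throughout.

(a) From $V_W(x)\ge K(b-W)+V_b(x)$ we get $D_a(x)=K$ for $W<a\le b$. Thus $\nabla D_a(x)\ge0$ for these $a$, and $g_W(x)\ge g_b(x)$. Action $b-1$ is no better than $b$, so \eqref{d} gives $K\le d_b(x)\le rK+rm(g_b(x)-\gamma)$. That is, $g_b(x)\ge\Gamma$.

(b) Here $V_W(x)=w_W(x)$, so $g_W(x)\ge\nabla w_W(x)=\omega+rT_Wg_W(x)$. The equality holds because $\nabla$ commutes with $T_0$, and hence with $T_W=T_0-Wm\nabla$, at states with $Q\ge1$.

(c) From $V_W(x)=w_b(x)\ge V_b(x)$ we get $D_a(x)=0$ for $b<a\le W$. Action $b+1$ is no better than $b$, so \eqref{d} gives $0\ge d_{b+1}(x)\ge rm(g_b(x)-\gamma)$.
\end{IEEEproof}

\end{document}
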